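# The Exact Limit of Worst-Case Polarization in Two-Party Social Networks of Integer Average Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design of a French-DeGroot opinion network whose polarization is small wherever two opposing leaders are placed. The network may be any connected undirected graph with $n$ nodes, positive edge weights, and at most $dn/2$ edges. We fix $d$ and let $n\to\infty$. For $2\le d\le 2+\sqrt2$, we prove that the optimal worst-case polarization tends to $1$, so a star is asymptotically optimal. For every integer $d\ge4$ and $dn$ even, we prove that it tends to $\frac12+\frac{d}{2(d-1)(d-2)}$. Regular expanders of large girth attain this limit, and every design that attains it looks like an equally weighted $d$-regular tree around almost every node. For non-integer $d>2+\sqrt2$, the same expression is a strict lower bound. We also construct weighted networks of average degree $3.6$ that beat the star.

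**Keywords:** Opinion Dynamics, Network Design, Biharmonic Distance, Expander Graphs

## 1. Introduction

When two parties promote opposite views in a social network, the spread of the resulting opinions depends on where their advocates sit. The designer of the network usually does not know these positions. It is therefore natural to look for a network that performs well for all of them.

Yi and Patterson (2019) posed this problem for the French-DeGroot model with one leader per party and a budget on the number of edges. They showed that polarization is always at least $1/2$ and that the complete graph attains this value for every pair of leaders. By sparsifying the complete graph, they obtained networks with $O(n/\epsilon^2)$ edges and worst-case polarization at most $(1+\epsilon)/2$. Their lower bound does not depend on the budget, so it does not say what a given number of edges can achieve.

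We answer this question, in the limit of large networks, for every integer average degree. Let $\mathcal P^*(n,d)$ be the infimum of the worst-case polarization over connected, positively weighted, undirected graphs with $n$ nodes and at most $dn/2$ edges. Define

$$p(d)=\frac12+\frac{d}{2(d-1)(d-2)},\qquad d>2 .$$

This function is strictly decreasing, and it equals $1$ at $d_c=2+\sqrt2$. Our main result is that, for every real $d>2$ and every $n\ge 3$,

$$\mathcal P^*(n,d)\ \ge\ (1-4n^{-1/5})\min\{1,p(d)\}.$$

No assumption is made on individual degrees, on the range of the weights, or on short cycles. As $n\to\infty$ with $d$ fixed, stars match the bound for $d\le d_c$, and regular expanders of large girth match it for integers $d\geq4$ and even $dn$. The limits for $d=2,3,4,5,6$ are thus

$$1,\quad 1,\quad \tfrac56,\quad \tfrac{17}{24},\quad \tfrac{13}{20}.$$

In particular, $1.7n$ edges are asymptotically no better than the $n-1$ edges of a star. We show by example that $1.8n$ edges can be better.

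For $d>d_c$ we also describe the designs that approach $p(d)$. They exist only if $d$ is an integer, and they are locally regular trees with asymptotically equal weights, apart from a vanishing fraction of nodes and edges.

*Related Work:* The polarization and disagreement indices come from Musco et al. (2018), who also used sparsification to design networks. The closest work to ours is Problem 3.2 and Theorem 5.8 of Yi and Patterson (2019), which use the sparsifiers of Batson et al. (2012).

Our bound resembles the Alon-Boppana theorem (Nilli (1991)) in that the regular tree is extremal. Srivastava and Trevisan (2018) and Chen et al. (2020) proved weighted versions of that theorem. Their bounds are sharp to leading order as $d\to\infty$, under assumptions on short cycles or on weighted degrees. Such results concern extreme eigenvalues and do not by themselves bound polarization, which tests the Laplacian only on differences of two coordinate vectors.

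The use of convexity to pass from regular graphs to a given average degree is familiar from Alon et al. (2002). We apply it to a version of the identity of Foster (1949). Black et al. (2024) give a related identity for biharmonic distance. We also use two known properties of the forest matrix of Chebotarev and Shamis (1997): the path product inequality for inverse M-matrices (Johnson and Smith (1999)) and the monotonicity of edge weights under Kron reduction (Dörfler and Bullo (2013)). Their short proofs are included.

*Paper Outline:* Sections 2 and 3 give the background and the design problem. Section 4 proves the lower bound. Section 5 gives the matching designs and their structure. Section 6 contains examples, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Notation

Unless stated otherwise, $G=(V,E,w)$ is a connected simple undirected graph with $n\ge3$ nodes and positive weights. Its weighted adjacency matrix is $A$, its Laplacian is $L$, and $N_u$ is the set of neighbors of $u$. We write $e_u$ for a coordinate vector, $b_{u,v}=e_u-e_v$, and $x_+=\max\{x,0\}$. The norm is Euclidean. The pseudoinverse of $L$ is $L^\dagger$, and $\lambda_2$ is the least nonzero eigenvalue of $L$. The girth of $G$ is the length of its shortest cycle.

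### 2.2 Resistance Distance and Biharmonic Distance

These two distances are $r_{u,v}=b_{u,v}^TL^\dagger b_{u,v}$ and $d_B(u,v)=\|L^\dagger b_{u,v}\|$. Foster's identity states that

$$\sum_{(u,v)\in E}w(u,v)\,r_{u,v}=n-1. \tag{1}$$

### 2.3 The Forest Matrix

The forest matrix is $\Omega=(I+L)^{-1}$. For $F\subseteq V$, let $\Lambda$ be the diagonal part of $I+L_{F,F}$. Strict diagonal dominance gives

$$(I+L_{F,F})^{-1}=\sum_{k\ge0}(\Lambda^{-1}A_{F,F})^k\Lambda^{-1}, \tag{2}$$

and every term is entrywise nonnegative.

**Lemma 2.1.** *The matrices $\Omega$ and $\Omega^2$ are symmetric, with positive entries and unit row sums. Also $\Omega_{u,v}<\Omega_{u,u}$ for $v\ne u$. If $(I+L)y$ vanishes on $F$ and $y\ge0$ outside $F$, then $y\ge0$.*

**Proof.** Positivity follows from (2) and connectivity, and the row sums follow from $L\vec1=\vec0$. For $v\ne u$,
$$(1+L_{v,v})\Omega_{v,u}=\sum_{x\in N_v}w(v,x)\Omega_{x,u}\le L_{v,v}\max_x\Omega_{x,u}.$$
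So column $u$ attains its maximum only at $u$. Finally, $y_F=(I+L_{F,F})^{-1}A_{F,V\setminus F}\,y_{V\setminus F}\ge0$. ∎

We use the notation

$$g_u=\Omega_{u,u},\qquad h_u=\Omega e_u/g_u,\qquad q_u=\|h_u\|^2 .$$

## 3. Problem Formulation

### 3.1 System Model

Two distinct nodes $s_0$ and $s_1$ are leaders, with fixed opinions $0$ and $1$. Every other node $v$ obeys

$$\dot x_v=-\sum_{u\in N_v}w(u,v)(x_v-x_u).$$

The opinions converge to a steady state $\hat x$. We denote its mean by $\mu$.

### 3.2 Disagreement and Polarization

The two indices are

$$\mathcal D(s_0,s_1)=\hat x^TL\hat x,\qquad \mathcal P(s_0,s_1)=\sum_{v\in V}(\hat x_v-\mu)^2 .$$

**Lemma 3.1** (Yi and Patterson (2019), Theorems 4.2 and 4.3, Lemma 4.4). *For all $u\ne v$,*
$$\mathcal D(u,v)=\frac1{r_{u,v}},\qquad \mathcal P(u,v)=\frac{d_B(u,v)^2}{r_{u,v}^2}\ge\frac12 .$$

Let $\mathcal D_{\max}(G)$ and $\mathcal P_{\max}(G)$ be the maxima over all pairs of leaders.

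### 3.3 The Design Problem

**Problem 3.1.** *For a real number $d\ge2$, determine*
$$\mathcal P^*(n,d)=\inf\{\mathcal P_{\max}(G): |V|=n,\ |E|\le dn/2\}.$$

Yi and Patterson minimize the worst case of $\rho\mathcal D+(1-\rho)\mathcal P$, for $\rho\in[0,1]$, with an additional upper bound on the total weight. As they observe, scaling all weights down sends $\mathcal D$ to zero and leaves $\mathcal P$ unchanged. The infimum in their problem is therefore $(1-\rho)\mathcal P^*(n,d)$.

## 4. Analysis

This section proves the lower bound. Throughout, $M=\mathcal P_{\max}(G)$.

**Theorem 4.1.** *Let $d>2$ be real. Every connected, positively weighted graph with $n\ge3$ nodes and at most $dn/2$ edges satisfies*
$$\mathcal P_{\max}(G)\ge(1-4n^{-1/5})\min\{1,p(d)\}.$$

The proof compares two estimates for the numbers $q_u$, after a suitable scaling of the weights. If $M<1$, their total excess over $2M$ is small. If the graph has few edges, a weighted average of them is at least about $2p(d)$.

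### 4.1 Constraints at the Nodes

We first transfer the bound on polarization from $L^\dagger$ to $\Omega$.

**Lemma 4.2.** *For $u\ne v$ and $b=b_{u,v}$, we have $\|\Omega b\|^2/(b^T\Omega b)^2\le\mathcal P(u,v)$.*

**Proof.** On the hyperplane $b^Tx=1$, the vector $x_0=L^\dagger b/r_{u,v}$ minimizes $x^TLx$. On the same hyperplane, $x_1=\Omega b/(b^T\Omega b)$ minimizes $x^TLx+\|x\|^2$. Hence
$$x_1^TLx_1+\|x_1\|^2\le x_0^TLx_0+\|x_0\|^2\le x_1^TLx_1+\|x_0\|^2 .$$
By Lemma 3.1, $\|x_0\|^2=\mathcal P(u,v)$. ∎

Since $0<b^T\Omega b\le g_u+g_v$, it follows that

$$g_u^2q_u+g_v^2q_v-2(\Omega^2)_{u,v}\le M(g_u+g_v)^2. \tag{3}$$

This also holds for $u=v$, when the left side is zero.

**Lemma 4.3.** *Suppose $M<1$, and let $\delta=\max_ug_u$. Then $g_v\ge(1-M)\delta/2$ for every $v$, and*
$$\sum_{u}(q_u-2M)_+\le\frac{4}{(1-M)^2\delta^2}.$$

**Proof.** Choose $u$ with $g_u=\delta$. Let $v\ne u$ and $\gamma=\Omega_{u,v}$. The $u$-th entry of the vector $x_1$ above is $1-t$, where
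$$t=\frac{g_v-\gamma}{g_u+g_v-2\gamma}\le\frac{g_v-\gamma}{g_u-\gamma}\le\frac{g_v}{\delta}.$$
Lemma 4.2 gives $M\ge(1-t)^2\ge1-2g_v/\delta$, which is the first claim.

Next let $a_u=g_u^2(q_u-2M)$ and $X=\{u:a_u>0\}$. From (3) and $(g_u+g_v)^2\le2(g_u^2+g_v^2)$, we get $a_u+a_v\le2(\Omega^2)_{u,v}$ for all $u,v$. Summing over $X\times X$ gives
$$|X|\sum_{u\in X}a_u\le\sum_{u,v\in X}(\Omega^2)_{u,v}\le|X| .$$
Thus $\sum_ug_u^2(q_u-2M)_+\le1$. The second claim now follows from the first. ∎

### 4.2 Constraints at the Edges

For an edge $e=(u,v)$ of weight $w$, let $\gamma=\Omega_{u,v}$ and define

$$\alpha=h_u(v)=\frac{\gamma}{g_u},\qquad \beta=h_v(u)=\frac{\gamma}{g_v},\qquad \sigma=\frac{w(g_ug_v-\gamma^2)}{\gamma}.$$

By Lemma 2.1, $\alpha,\beta\in(0,1)$. The definitions give

$$wg_u=\frac{\sigma\beta}{1-\alpha\beta},\qquad wg_v=\frac{\sigma\alpha}{1-\alpha\beta}. \tag{4}$$

**Lemma 4.4.** *Every edge $(u,v)$ satisfies $0<\sigma\le1$ and*
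$$(1+\alpha\beta)\,h_u^Th_v\ge\beta q_u+\alpha q_v. \tag{5}$$

**Proof.** Let $F=V\setminus\{u,v\}$. The inverse of the $\{u,v\}$ block of $\Omega$ is the Schur complement of $I+L$ onto $\{u,v\}$. Comparing off-diagonal entries gives

$$\frac w\sigma=\frac{\gamma}{g_ug_v-\gamma^2}=w+A_{u,F}(I+L_{F,F})^{-1}A_{F,v}. \tag{6}$$

By (2), the right side is at least $w$.

The vector $y=h_u-\alpha h_v$ is zero at $v$ and positive at $u$, and $(I+L)y$ vanishes on $F$. So $y\ge0$ by Lemma 2.1. Likewise $h_v-\beta h_u\ge0$. The inner product of these two vectors is nonnegative, which is (5). ∎

Now put

$$\theta_{uv}=w(g_u-\gamma),\qquad \ell_e=\theta_{uv}+\theta_{vu},\qquad s=\frac{(1-\alpha)(1-\beta)}{1-\alpha\beta}\in(0,1).$$

From (4),

$$\theta_{uv}=\frac{\sigma\beta(1-\alpha)}{1-\alpha\beta},\qquad \theta_{vu}=\frac{\sigma\alpha(1-\beta)}{1-\alpha\beta},\qquad \ell_e=\sigma(1-s). \tag{7}$$

The diagonal entries of $\Omega(I+L)=I$ give the following form of Foster's identity:

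$$g_u+\sum_{v\in N_u}\theta_{uv}=1,\qquad \sum_{e\in E}\ell_e=n-\sum_ug_u. \tag{8}$$

We will average the $q_u$ with the coefficients

$$c_u=g_u+\sum_{v\in N_u}\theta_{uv}\,\frac{1-h_v(u)}{1+h_u(v)h_v(u)} .$$

By (8), $0<c_u\le1$. By (7), the edge $e=(u,v)$ contributes to $c_u+c_v$ the amount

$$\tau_e=\sigma s\,\frac{\alpha+\beta}{1+\alpha\beta}.$$

**Lemma 4.5.** *We have*
$$\sum_uc_uq_u\ge n,\qquad \sum_uc_u=n-\sum_{e\in E}(\ell_e-\tau_e).$$

**Proof.** Column $u$ of $\Omega(I+L)=I$ reads
$$g_uh_u+\sum_{v\in N_u}w(u,v)(g_uh_u-g_vh_v)=e_u .$$
Take the inner product with $h_u$, sum over $u$, and use (4). This gives
$$n=\sum_ug_uq_u+\sum_{(u,v)\in E}\frac{\sigma}{1-\alpha\beta}\Big[\beta q_u+\alpha q_v-(\alpha+\beta)h_u^Th_v\Big].$$
By (5), the bracket is at most
$$(\beta q_u+\alpha q_v)\frac{(1-\alpha)(1-\beta)}{1+\alpha\beta}.$$
After this substitution, the coefficient of $q_u$ is $c_u$ by (7). This proves the inequality. The equality follows from $\sum_uc_u=\sum_ug_u+\sum_e\tau_e$ and (8). ∎

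It remains to bound $\tau_e$ in terms of $\ell_e$ alone. Define

$$\Phi(\ell)=\frac{\ell^2}{1+(1-\ell)^2},\qquad 0\le\ell\le1 .$$

With $y=1-\ell$, its derivatives are
$$\Phi'(\ell)=\frac{2(1-y^2)}{(1+y^2)^2},\qquad \Phi''(\ell)=\frac{4y(3-y^2)}{(1+y^2)^3}.$$
So $\Phi$ is strictly convex and $0\le\Phi'\le2$. For $d>2$, let $T$ be its tangent line at $\ell=2/d$.

**Lemma 4.6.** *For every edge, $\Delta_e:=\ell_e-\tau_e-T(\ell_e)\ge0$.*

**Proof.** Let $z=\frac{(1-\alpha)(1-\beta)}{(1+\alpha)(1+\beta)}$. Then

$$\frac{\alpha+\beta}{1+\alpha\beta}=\frac{1-z}{1+z},\qquad s^2=z\left(1-\Big(\frac{\alpha-\beta}{1-\alpha\beta}\Big)^2\right)\le z. \tag{9}$$

The function $\varphi(y)=y(1+y)/(1+y^2)$ has derivative $(1+2y-y^2)/(1+y^2)^2$, so it is strictly increasing on $[0,1]$. Since $\sigma\le1$, (7) gives $s\le1-\ell_e$. Therefore

$$\tau_e=\sigma s\frac{1-z}{1+z}\ \le\ \sigma s\frac{1-s^2}{1+s^2}=\ell_e\varphi(s)\ \le\ \ell_e\varphi(1-\ell_e)=\ell_e-\Phi(\ell_e)\ \le\ \ell_e-T(\ell_e). \tag{10}$$

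∎

### 4.3 The Lower Bound

We now combine the two sets of constraints. We keep the slack terms, because they are needed in Section 5.2.

**Lemma 4.7.** *Suppose $d>2$, $|E|\le dn/2$ and $M<1$. With $\delta=\max_ug_u$,*
$$\Big(1-\frac{M}{p(d)}\Big)n+\sum_{e}\Delta_e+\sum_uc_u(2M-q_u)_+\le4\delta n+\frac4{(1-M)^2\delta^2}. \tag{11}$$

**Proof.** The line $T$ has slope $T'\in[0,2]$ and intercept $T(0)\le\Phi(0)=0$. By (8), $\sum_e\ell_e\ge(1-\delta)n$. Hence
$$\sum_eT(\ell_e)\ge\frac{dn}2T(0)+T'\cdot(1-\delta)n\ge\frac{dn}{2}\Phi(2/d)-2\delta n .$$
Direct substitution gives
$$\frac d2\Phi(2/d)=\frac d{d^2-2d+2}=1-\frac1{2p(d)}.$$
The equality in Lemma 4.5 then yields
$$\sum_uc_u\le\frac n{2p(d)}+2\delta n-\sum_e\Delta_e .$$
The inequality in Lemma 4.5, together with $c_u\le1$, yields
$$n\le2M\sum_uc_u+\sum_u(q_u-2M)_+-\sum_uc_u(2M-q_u)_+ .$$
Substitute the bound on $\sum_u c_u$, apply Lemma 4.3, and use $1\le2M<2$. ∎

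**Proof of Theorem 4.1.** Multiplying all weights by $a>0$ does not change $M$. The matrix $(I+aL)^{-1}$ tends to $I$ as $a\to0$ and to $\vec1\vec1^T/n$ as $a\to\infty$. By continuity, we may give $\delta$ any value in $(1/n,1)$.

Suppose that $M=(1-\epsilon)\min\{1,p(d)\}$ with $\epsilon>4n^{-1/5}$. Then $1-M\ge\epsilon$ and $1-M/p(d)\ge\epsilon$. Take $\delta=\epsilon/8$, which lies in $(1/n,1)$. Dividing (11) by $n$ gives
$$\epsilon\le\frac\epsilon2+\frac{256}{\epsilon^4n}.$$
So $\epsilon^5\le512/n$, which contradicts $\epsilon^5>1024/n$. ∎

## 5. Optimizing Disagreement and Polarization

### 5.1 Optimal Robust Designs

We now show that the lower bound is asymptotically exact in two regimes.

**Theorem 5.1.** *Fix $d$.*

1. *If $2\le d\le2+\sqrt2$, then $\mathcal P^*(n,d)\to1$ as $n\to\infty$.*
2. *If $d\ge4$ is an integer, then $\mathcal P^*(n,d)\to p(d)$ as $n\to\infty$ with $dn$ even. Every sequence of unweighted $d$-regular graphs with girth tending to infinity and $\lambda_2$ bounded away from zero attains this limit.*

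The proof needs two lemmas. The first is standard.

**Lemma 5.2.** *For each integer $d\ge3$, there are connected $d$-regular graphs $H_n$, for all large $n$ with $dn$ even, whose girth tends to infinity and whose $\lambda_2$ is bounded away from zero.*

**Proof.** Take a uniformly random $d$-regular graph. For each fixed $k$, the probability that its girth exceeds $k$ has a positive limit (Bollobás (1980)). For each fixed $\epsilon>0$, the probability that $\lambda_2\ge d-2\sqrt{d-1}-\epsilon$ tends to one (Friedman (2008); Bordenave (2020)). Fix a small $\epsilon$, and let $k$ grow slowly enough with $n$. ∎

The second lemma reduces the calculation to a tree. Let $\mathbb T$ be an infinite weighted tree with bounded degrees, minimum degree at least $3$, and finitely many distinct weights.

Its Laplacian $L_{\mathbb T}$ is bounded and invertible on square-summable functions. To see this, root the tree, and let $f^-$ and $f^+$ list the values of $f$ at the parent end and at the child end of each edge. Then $\|f^-\|\ge\sqrt2\|f\|$ and $\|f^+\|\le\|f\|$. So $f^TL_{\mathbb T}f\ge w_{\min}(\sqrt2-1)^2\|f\|^2$, where $w_{\min}$ is the least weight.

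Let $\Gamma=L_{\mathbb T}^{-1}$. For nodes of $\mathbb T$, define $g_u,h_u,q_u$ as in Section 2.3, with $\Gamma$ in place of $\Omega$. Then $h_u$ is the unique square-summable function that equals $1$ at $u$ and is harmonic elsewhere. Square-summable functions vanish at infinity, so the maximum principle applies to them. In particular, $0\le h_u\le1$.

**Lemma 5.3.** *Let $G_n$ be connected weighted graphs with weighted universal cover $\mathbb T$, girth tending to infinity, and $\lambda_2$ bounded away from zero. For distinct $u,v\in\mathbb T$, put $R_{uv}=g_u+g_v-2\Gamma_{u,v}$ and $t_{uv}=(g_u-\Gamma_{u,v})/R_{uv}$. Then*
$$\limsup_n\mathcal D_{\max}(G_n)\le\sup_{u\ne v}\frac1{R_{uv}},\qquad \limsup_n\mathcal P_{\max}(G_n)\le\sup_{u\ne v}\big[t_{uv}^2q_u+(1-t_{uv})^2q_v\big].$$

**Proof.** Some interval $[c,C]$ with $c>0$ contains the spectrum of $L_{\mathbb T}$ and all nonzero Laplacian eigenvalues of the $G_n$. Given distinct nodes $u',v'$ of $G_n$, choose lifts $u,v\in\mathbb T$ at minimum distance.

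Let $f$ be a polynomial of degree $k$. The entry $f(L)_{u',v'}$ is the sum of $f(L_{\mathbb T})_{u,x}$ over the lifts $x$ of $v'$. Only lifts within distance $k$ of $u$ contribute, and there is at most one when the girth exceeds $2k$. The same applies to diagonal entries. So, for large $n$ and all pairs,
$$b_{u',v'}^Tf(L)b_{u',v'}=b_{u,v}^Tf(L_{\mathbb T})b_{u,v}.$$
Approximating $1/\lambda$ and $1/\lambda^2$ uniformly on $[c,C]$ by polynomials gives
$$r_{u',v'}=R_{uv}+o(1),\qquad d_B(u',v')^2=\|\Gamma b_{u,v}\|^2+o(1),$$
uniformly over pairs. Since $R_{uv}\ge2/C$, the bound on $\mathcal D_{\max}$ follows. It also follows that $\mathcal P(u',v')=\|y\|^2+o(1)$, where $y=\Gamma b_{u,v}/R_{uv}$.

Write $t=t_{uv}\in[0,1]$. The function $y$ equals $t$ at $u$, equals $t-1$ at $v$, and is harmonic elsewhere. The maximum principle gives $-(1-t)h_v\le y\le th_u$. Bounding the positive and negative entries separately gives $\|y\|^2\le t^2q_u+(1-t)^2q_v$. ∎

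**Proof of Theorem 5.1.** The lower bounds follow from Theorem 4.1. For $d=2$, use $\mathcal P^*(n,2)\ge\mathcal P^*(n,3)$.

In an unweighted star, two leaf leaders give $\mathcal P=1/2$. If the center is a leader, all followers adopt its opinion, and $\mathcal P=1-1/n$. This proves part 1.

On the unweighted $d$-regular tree, $h_u(x)=(d-1)^{-\operatorname{dist}(u,x)}$. Thus
$$q_u=1+\sum_{k\ge1}d(d-1)^{k-1}(d-1)^{-2k}=2p(d).$$
All $g_u$ are equal, so $t_{uv}=1/2$. Lemmas 5.2 and 5.3 now give part 2. ∎

For a fixed accuracy, these results determine the required number of edges up to an additive $(1+o(1))n/2$.

**Corollary 5.4.** *Fix $0<\epsilon<1$, and let $d_\epsilon>d_c$ solve $d_\epsilon+2/d_\epsilon=3+1/\epsilon$. Let $m(n,\epsilon)$ be the least number of edges in a connected weighted $n$-node graph with $\mathcal P_{\max}\le(1+\epsilon)/2$. For large even $n$,*
$$d_\epsilon-o(1)\le\frac{2m(n,\epsilon)}n\le\lfloor d_\epsilon\rfloor+1 .$$

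**Proof.** We have $p(d_\epsilon)=(1+\epsilon)/2<1$. Apply Theorem 4.1 to each fixed $d\in(2,d_\epsilon)$, and Theorem 5.1 to $d=\lfloor d_\epsilon\rfloor+1$. ∎

The same designs also asymptotically minimize worst-case disagreement when the total weight is prescribed and cannot be scaled down.

**Proposition 5.5.** *Every connected graph of total weight $W$ has $\mathcal D_{\max}\ge W/(n-1)$. With equal weights, the star attains this bound, and the regular graphs of Theorem 5.1 attain it up to a factor $1+o(1)$.*

**Proof.** By (1), some edge has $r_{u,v}\le(n-1)/W$. In the star, this is the least resistance distance. On the unweighted $d$-regular tree, $g_u=\frac{d-1}{d(d-2)}$, so $R_{uv}\ge2g_u(1-\frac1{d-1})=2/d$. With unit weights, Lemma 5.3 gives $\mathcal D_{\max}\le d/2+o(1)=(1+o(1))W/n$. Both sides scale linearly with the weights. ∎

### 5.2 The Structure of Optimal Designs

The slack terms in (11) determine the local form of any design that approaches $p(d)$.

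**Theorem 5.6.** *Fix a real $d>2+\sqrt2$. Let $G_n$, for infinitely many $n$, be connected weighted graphs with $n$ nodes, at most $dn/2$ edges, and $\mathcal P_{\max}(G_n)\to p(d)$. Then:*

1. *$d$ is an integer.*
2. *For each fixed $R$, all but $o(n)$ nodes have a radius-$R$ ball isomorphic to that of the $d$-regular tree.*
3. *There are $\omega_n>0$ such that, for each $\epsilon>0$, all but $o(n)$ edges satisfy $|w(e)/\omega_n-1|\le\epsilon$.*

*In particular, $\liminf_n\mathcal P^*(n,d)>p(d)$ for every non-integer $d>2+\sqrt2$.*

**Proof.** Scale $G_n$ so that $\delta=n^{-1/3}$. Since $M\to p(d)<1$, (11) gives

$$\sum_e\Delta_e=o(n),\qquad \sum_uc_u(2M-q_u)_+=o(n). \tag{12}$$

Choose $\eta_n\to0$ such that all but $o(n)$ edges have $\Delta_e\le\eta_n$, and call these edges *good*. Call a node *good* if all its edges are good. All but $o(n)$ nodes are good. The limits below are uniform over good edges and nodes.

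*Degrees.* On a good edge, the gap in each of the three inequalities of (10) tends to zero. The third gap and strict convexity give $\ell_e\to2/d$. The second then gives $s\to1-2/d$, so $\sigma\to1$ by (7). The first gives $z-s^2\to0$, so $\alpha-\beta\to0$ by (9).

Since $s\le1-\alpha$ and $s\le1-\beta$, both $\alpha$ and $\beta$ stay away from $1$. Hence $(1-\alpha)/(1+\alpha)\to1-2/d$. With (4) and (7), we obtain

$$\alpha,\beta\to\frac1{d-1},\qquad \theta_{uv},\theta_{vu}\to\frac1d,\qquad wg_u,\,wg_v\to\chi:=\frac{d-1}{d(d-2)}. \tag{13}$$

At a good node, (8) now reads $|N_u|(1/d+o(1))=1-o(1)$. So $d$ is an integer, and good nodes have degree $d$ for large $n$. By (8) and (13), every node meets at most $d$ good edges for large $n$.

*Cycles.* Suppose that good nodes $u=v_0,v_1,\dots,v_k=v$, with $2\le k\le2R$, form a cycle closed by an edge $(u,v)$ of weight $w$. By (13), $w\to\infty$, and every edge at these nodes has weight $(1+o(1))w$. Expand (6) by (2) and keep only the term of this path. Then
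$$\frac1\sigma\ge1+\frac{\prod_{i=1}^kw(v_{i-1},v_i)}{w\prod_{i=1}^{k-1}(1+L_{v_i,v_i})}=1+d^{1-k}+o(1).$$
Since $\sigma\to1$, no such cycle exists for large $n$.

A shortest path from a node to the set of bad nodes uses only good edges. So only $o(n)$ nodes lie within distance $R$ of a bad node. Every other node has a radius-$R$ ball whose nodes have degree $d$ and which contains no cycle of length at most $2R+1$. Such a ball is a tree. This proves part 2.

*Weights.* By (13), $c_u$ is bounded away from zero on good nodes. By (12), there is a set $Y$ of $n-o(n)$ good nodes on which $q_u\ge2M-o(1)$. Let $\bar g$ be a median of $g$ on $Y$.

Fix $0<\xi<1/3$. Let $U$ and $U'$ consist of the $\lceil\xi n\rceil$ nodes of $Y$ with the smallest and the largest values of $g$, respectively. Take any $u\in U$. Row $u$ of $\Omega^2$ sums to one, so some $v\in U'$ has $(\Omega^2)_{u,v}\le1/(\xi n)$. By Lemma 4.3, this is $o(g_u^2)$. Thus (3) gives
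$$(2M-o(1))(g_u^2+g_v^2)\le M(g_u+g_v)^2,$$
and hence $g_v/g_u\to1$.

It follows that $g_x=(1+o(1))\bar g$ on $Y\setminus(U\cup U')$. By (13), every edge meeting this set has weight $(1+o(1))\chi/\bar g$. There are at most $2d\xi n+o(n)$ other edges. Since $\xi$ is arbitrary, part 3 holds with $\omega_n=\chi/\bar g$.

The last assertion follows from part 1 and Theorem 4.1. ∎

## 6. Examples

Our first example shows that the star stops being optimal before the average degree reaches $4$. In part 1 of Theorem 5.1, the constant $2+\sqrt2\approx3.414$ cannot be replaced by $3.6$.

**Proposition 6.1.** *For all large $n$ divisible by $5$, there is a connected weighted graph with $n$ nodes, $9n/5$ edges, and*
$$\mathcal P_{\max}\le\frac{1175}{1188}+o(1).$$

**Proof.** Let $B$ be the complete graph on five nodes with one edge removed. It has two nodes of degree $3$ and three of degree $4$. Give weight $5$ to the three edges between nodes of degree $4$, and weight $6$ to the other six. Fix a spanning tree of $B$, and let $(x_j,y_j)$, $1\le j\le5$, be the remaining edges.

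Take a $10$-regular graph $H$ on $n/5$ nodes from Lemma 5.2. By Petersen's theorem, its edges split into five $2$-factors. Orienting their cycles gives permutations $\pi_1,\dots,\pi_5$. Replace each node $i$ of $H$ by a copy of the spanning tree, and join $x_j$ in copy $i$ to $y_j$ in copy $\pi_j(i)$. With weights inherited from $B$, the resulting graph $G_n$ covers $B$.

Contracting the tree copies recovers $H$, so the girth of $G_n$ is at least that of $H$. To bound $\lambda_2$, let $f$ be a function on $G_n$, and let $\bar f$ record its value at one root in each copy. Each node is joined to its root, and roots adjacent in $H$ are joined to each other, by paths of length at most $9$. Each edge lies on boundedly many of these paths. By the Cauchy-Schwarz inequality and the spectral gap of $H$,
$$\min_a\|f-a\vec1\|^2=O\big(f^TLf+\bar f^TL_H\bar f\big)=O(f^TLf).$$
Thus $\lambda_2(G_n)$ is bounded away from zero, and Lemma 5.3 applies.

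On the universal cover, we claim that $h_u(x)$ is a product of one factor for each step of the path from $u$ to $x$. The factor is $3/8$ for a step from degree $3$ to degree $4$, it is $4/9$ from degree $4$ to degree $3$, and it is $1/3$ from degree $4$ to degree $4$. This product is harmonic away from $u$, because
$$6\big(\tfrac94+2\cdot\tfrac38\big)=18,\qquad 6\big(\tfrac83+\tfrac49\big)+10\cdot\tfrac13=22,\qquad 5\big(3+\tfrac13\big)+12\cdot\tfrac49=22,$$
and $18$ and $22$ are the weighted degrees.

Normalize each branch to have value $1$ at its first node. Let $X,Y,Z$ be the squared norms of branches entered by steps $4\to3$, $3\to4$, and $4\to4$, respectively. Then
$$X=1+\tfrac9{32}Y,\qquad Y=1+\tfrac{16}{81}X+\tfrac29Z,\qquad Z=1+\tfrac{32}{81}X+\tfrac19Z .$$
In each equation the coefficients on the right sum to less than one, so the series converge. This proves the claim. The solution is $X=\frac{519}{352}$, $Y=\frac{167}{99}$, $Z=\frac{235}{132}$. Indexing nodes by degree, we get
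$$q_3=1+\tfrac{27}{64}Y=\tfrac{1205}{704},\qquad q_4=1+\tfrac{32}{81}X+\tfrac29Z=\tfrac{1175}{594}.$$
From $1/g_u=(L_{\mathbb T}h_u)(u)$, we get $g_3=4/45$ and $g_4=3/40$.

For two nodes of equal degree, $t_{uv}=1/2$, and the bound in Lemma 5.3 is at most $q_4/2=1175/1188$. If $u$ has degree $3$ and $v$ has degree $4$, then $0\le\Gamma_{u,v}\le\frac38g_3=\frac1{30}$, so $t=t_{uv}\in[1/2,4/7]$. The bound is then at most $\frac74t^2+2(1-t)^2$. This convex function is below $0.94$ at both endpoints. ∎

Next, we compare the optimum with guarantees based on extreme eigenvalues. At average degree $d$, Lemmas 5.4 and 5.5 of Yi and Patterson (2019) give
$$\mathcal P_{\max}\le\frac12\left(\frac{\sqrt d+\sqrt2}{\sqrt d-\sqrt2}\right)^4 .$$
A better spectral estimate comes from the Kantorovich inequality: if the nonzero Laplacian eigenvalues lie in $[a,b]$, then $\mathcal P_{\max}\le(a+b)^2/(8ab)$. On the Ramanujan interval, with endpoints $d\pm2\sqrt{d-1}$, this equals $d^2/(2(d-2)^2)$. For large $d$, its excess over $1/2$ is still about four times the optimal excess.

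| Average degree $d$ | 4 | 8 | 18 | 50 |
|---|---|---|---|---|
| Sparsifier guarantee | 577 | 40.5 | 8 | 2.53 |
| Kantorovich bound on the Ramanujan interval | 2 | 0.889 | 0.633 | 0.543 |
| Exact limit $p(d)$ | 0.833 | 0.595 | 0.533 | 0.511 |

Finally, the maximum over leader pairs in Theorem 4.1 cannot be replaced by the uniform average. In the star, all but a fraction $2/n$ of the pairs have polarization exactly $1/2$.

## 7. Conclusion

We have determined the limiting value of the robust design problem of Yi and Patterson for every integer average degree $d\geq2$, with $dn$ even. Stars are asymptotically optimal for $d=2$ and $d=3$, and in fact for all real $d\le2+\sqrt2$. For integers $d\ge4$, regular expanders of large girth are asymptotically optimal, and all asymptotically optimal designs share their local structure at almost every node. For non-integer $d>2+\sqrt2$, we have shown that $p(d)$ is not attained, and the exact value remains open. So does the precise degree at which the star stops being optimal, which lies between $2+\sqrt2$ and $3.6$.
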